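# PARTIAL MATCHING AND THE PROKHOROV DISTANCE OF EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $P$ be a law on $\mathbf R^d$, $d\ge2$, with a density of bounded variation, $P_n$ its empirical measure and $\rho$ the Prokhorov metric. By means of partial matching we find a deterministic sequence to which $\rho(P_n,P)$ is almost surely asymptotic. Together with a recent theorem on minimax matching, this shows that $n^{1/2}\rho(P_n,P)/\log^{3/4}n$ converges a.s. for the uniform law on the unit square, which answers a question of Yukich. For the unit cube in dimension $d\ge3$ the corresponding limit is found explicitly.

## 1. INTRODUCTION

The Prokhorov distance is the value of a partial matching problem: mass may travel a distance $\varepsilon$, and a mass $\varepsilon$ may stay unmatched. We show that, for a density of bounded variation in dimension $d\ge2$, the distance $\rho(P_n,P)$ may be computed as if the sample were locally a homogeneous Poisson process. This determines it almost surely up to a factor $1+o(1)$.

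Yukich [Yu, Theorem 3.1] determined $\rho(P_n,P)$ up to constant factors, in probability, for the uniform law on the square. The present result sharpens that theorem. It also covers normal laws and other laws for which the rate is different and the minimax matching length is infinite.

**Notation.** Throughout, $d\ge2$, distances are Euclidean, and $P_n$ is the empirical measure of the first $n$ terms of an i.i.d. sequence with law $P$. We write $|E|$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, $A^r$ for the closed $r$-neighborhood of $A$, and $\|\mu\|$ for the total variation norm. A function $g\ge0$ is identified with the measure $g\,dx$. The Poisson process of intensity $g$ is $\Pi_g$, and $\Pi:=\Pi_1$. The letters $c,C$ stand for positive constants, not always the same.

**Definition 1.1.** For finite measures $\mu,\nu$, the *unmatched mass* at distance $r$ is
$$U_r(\mu,\nu):=\min_\pi\tfrac12\big(\|\mu-\pi_1\|+\|\nu-\pi_2\|\big),$$
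where $\pi$ ranges over measures on $\{(x,y):|x-y|\le r\}$ with marginals $\pi_1\le\mu$, $\pi_2\le\nu$.

By Strassen's theorem [St],
$$U_r(\mu,\nu)=\sup_A\{\mu(A)-\nu(A^r)\}+\tfrac12(\|\nu\|-\|\mu\|),\tag{1.1}$$
where $A$ ranges over compact sets, or just over finite unions of closed dyadic cubes. Thus $U_r$ is a countable supremum of linear functionals of $(\mu,\nu)$. It is therefore subadditive under sums and integrals of pairs, and obeys Jensen's inequality. Also
$$U_{r+r'}(\mu,\mu')\le U_r(\mu,\nu)+U_{r'}(\nu,\mu'),\qquad U_0(\mu,\nu)=\tfrac12\|\mu-\nu\|.$$

**Definition 1.2.** For probability measures, $\rho(\mu,\nu):=\inf\{r>0:U_r(\mu,\nu)\le r\}$; by (1.1) this is the usual Prokhorov metric. For measures of equal mass, the *minimax matching length* is $W_\infty(\mu,\nu):=\min\{r:U_r(\mu,\nu)=0\}$.

**Definition 1.3.** An integrable $f$ has *bounded variation* if its distributional gradient $Df$ on $\mathbf R^d$ is a finite measure. Put $\operatorname{Per}(E;\Omega):=|D1_E|(\operatorname{int}\Omega)$ and $\operatorname{Per}(E):=\|D1_E\|$.

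Log-concave densities and uniform densities on sets of finite perimeter have bounded variation. The standard facts used below (coarea formula, Sobolev–Poincaré and relative isoperimetric inequalities, slicing, density at the reduced boundary) are in [AFP, Chapter 3].

## 2. PARTIAL MATCHING AND THE PROKHOROV METRIC ρ

The problem of the speed of $\rho(P_n,P)$ goes back to Dudley [Du]. For the uniform law on $[0,1]^d$, Massart [Ma] found it up to a logarithmic factor. The exact order is $n^{-1/2}\log^{3/4}n$ for $d=2$ [Yu] and $(\log n/n)^{1/d}$ for $d\ge3$ [SY]. The upper bounds come from $\rho\le W_\infty$. They extend to densities bounded above and below on a bounded connected Lipschitz domain [GS].

Yukich asked whether, for the square, the normalized distance converges a.s. His parallel question for the dual bounded Lipschitz metric has recently been settled; see [AGGT] and [HWWM]. As for minimax matching in the square, Leighton and Shor [LS] proved that $\mathbf EW_\infty(P_n,P)$ has order $n^{-1/2}\log^{3/4}n$. Cheng, Otto, Palmieri and Wachtel [COPW, Theorem 1], building on [COP] and [OPW], showed that
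$$\gamma:=\lim_{n\to\infty}\frac{n^{1/2}}{\log^{3/4}n}\,\mathbf EW_\infty(P_n,P)\quad\text{exists in }(0,\infty).\tag{2.1}$$
This controls $\rho$ from above, but says nothing directly about the gain from leaving mass unmatched.

To measure that gain, put $u_r(g):=\mathbf EU_r(\Pi_g,g)$ and define the *unmatched fraction*
$$\varphi(s):=\inf\{u_s(1_F)/|F|:0<|F|<\infty\}.$$
It is nonincreasing and depends only on $d$. By Lemma 3.1 below it equals $\lim_{L\to\infty}L^{-d}u_s(1_{[0,L]^d})$.

**Theorem 2.1.** *Let $P$ have a density $f$ of bounded variation on $\mathbf R^d$, $d\ge2$. Put*
$$\Phi_n(r):=\int\varphi\big(r(nf(x))^{1/d}\big)f(x)\,dx,\qquad \varepsilon_n:=\inf\{r>0:\Phi_n(r)\le r\}.$$
*Then $\rho(P_n,P)/\varepsilon_n\to1$ a.s.*

No moment condition, bound on $f$ or connectedness of the support is assumed. To evaluate $\varepsilon_n$ we determine the decay of $\varphi$. From now on,
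$$(p,\kappa):=\big(\tfrac43,\tfrac12\gamma^{-4/3}\big)\ \text{ if }d=2,\qquad (p,\kappa):=(d,\omega_d)\ \text{ if }d\ge3.$$

**Theorem 2.2.** *As $s\to\infty$, $\varphi(s)=\exp(-(\kappa+o(1))s^p)$.*

**Corollary 2.3.** *Let $P$ be as in Theorem 2.1 and let $m$ be the $P$-essential infimum of $f$. Almost surely,*
$$\lim_{n\to\infty}\frac{n^{1/2}}{\log^{3/4}n}\,\rho(P_n,P)=\frac{\gamma}{\sqrt m}\qquad(d=2),\tag{2.2}$$
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/d}\rho(P_n,P)=(d\omega_dm)^{-1/d}\qquad(d\ge3),\tag{2.3}$$
*the limits being infinite if $m=0$. If $P$ is the standard normal law on $\mathbf R^d$, $d\ge2$, then a.s.*
$$\rho(P_n,P)^{d+1}\sim\frac{d\omega_d}{n}\Big(\frac{2\log n}{d+1}\Big)^{d/2-1}\int_0^\infty\varphi(y^{1/d})\,dy.\tag{2.4}$$

For the unit square, (2.2) answers Yukich's question. The preprint [COPW] supplies the planar constant in Theorem 2.2 and (2.2), which we do not evaluate. The other assertions use only the Leighton–Shor theorem in its place. The exponent $4/3$ is the one found by Ding and Wirth [DW] for the correlation length of the planar random field Ising model.

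*Proof of Corollary 2.3.* Let $a_n:=n^{-1/d}(\log n/(d\kappa))^{1/p}=n^{-1/d+o(1)}$. By Theorem 2.2, $\varphi(xa_nn^{1/d})=n^{-x^p/d+o(1)}$ for fixed $x>0$. For $t>m$ we have $P\{f\le t\}>0$ and
$$P\{f\le t\}\,\varphi(r(nt)^{1/d})\le\Phi_n(r)\le\varphi(r(nm)^{1/d}).\tag{2.5}$$
Hence $\varepsilon_n/a_n\to m^{-1/d}$, which gives (2.2) and (2.3).

If $X$ is standard normal, $f(X)$ has density $d\omega_d(2\log(f(0)/t))^{d/2-1}$ on $(0,f(0))$. By dominated convergence, as $\Lambda:=nr^d\to\infty$,
$$\Phi_n(r)\sim d\omega_d\Lambda^{-1}(2\log\Lambda)^{d/2-1}\int_0^\infty\varphi(y^{1/d})\,dy.$$
Equating this to $r$ gives (2.4). Q.E.D.

The hypothesis of Theorem 2.1 is equivalent to $\|f(\cdot+z)-f\|_1=O(|z|)$. In the plane it cannot be relaxed to $O(|z|\log(1/|z|))$. Indeed, let $P$ be uniform on the union over $k\ge1$ of $2^k$ squares of side $2^{-k}$, where the concentric triples of all the squares are disjoint. The relaxed condition holds, and $\varepsilon_n$ is the same as for the unit square. For $r=n^{-1/4}$, however,
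$$2U_r(P_n,P)\ge\sum|P_n(S)-P(S)|,$$
the sum being over the squares $S$ of side greater than $r$. This sum has mean at least $cn^{-1/2}\log n$. By the bounded differences inequality, $\rho(P_n,P)/\varepsilon_n\to\infty$ a.s.

## 3. UNMATCHED MASS AND PERIMETER

If $g$ is carried by a set of diameter at most $r$, only the difference of total masses is unmatched. So
$$u_r(g)\le\min(\|g\|,\|g\|^{1/2})\le\|g\|^{1-1/d}.\tag{3.1}$$
On the other hand, $u_s(1_F)$ is the expected unmatched volume of $F$, and a location with no Poisson point within distance $s$ is unmatched. Therefore
$$\exp(-\omega_ds^d)\le\varphi(s)\le\sqrt d/s.\tag{3.2}$$

**Lemma 3.1.** *If $|E|<\infty$ and $t>0$, then*
$$0\le u_r(t1_E)-t|E|\varphi(rt^{1/d})\le rt\operatorname{Per}(E).$$

*Proof.* By scaling, assume $t=1$. The first inequality is the definition of $\varphi$. Let $0<|F|<\infty$. Since $|F|1_E=\int1_{E\cap(F-z)}\,dz$, subadditivity and stationarity give
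$$|F|\,u_r(1_E)\le\int u_r(1_{(E+z)\cap F})\,dz.$$
Take an optimal $\pi$ for $(\Pi|_F,1_F)$ and, for each $z$, keep the pairs with both ends in $E+z$. A given pair $(x,y)$ has exactly one end in $E+z$ for a set of $z$ of measure $|E\triangle(E+x-y)|\le r\operatorname{Per}(E)$. Since $\|\pi\|\le|F|$, the integral is at most $|E|u_r(1_F)+|F|r\operatorname{Per}(E)$. Divide by $|F|$ and take the infimum. Q.E.D.

In the next two lemmas $\Omega$ is $\mathbf R^d$ or a closed cube of side at least $r$, all measures live on $\Omega$, and $E\subset\Omega$. Partition $\Omega$ into equal cubes $q$ of side between $r$ and $2r$. Let $q^*:=5q\cap\Omega$, where $5q$ is the concentric dilate. The relative isoperimetric inequality gives
$$\sum_q\min(|q^*\cap E|,|q^*\setminus E|)\le Cr\operatorname{Per}(E;\Omega).\tag{3.3}$$

**Lemma 3.2.** *We have*
$$U_r(\mu|_E,\nu|_E)+U_r(\mu|_{E^c},\nu|_{E^c})\le U_r(\mu,\nu)+\sum_q\min\{(\mu+\nu)(q^*\cap E),(\mu+\nu)(q^*\setminus E)\}.$$
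*If $\mu,\nu$ are random with mean densities at most $T$, the last sum has mean at most $CrT\operatorname{Per}(E;\Omega)$.*

*Proof.* Delete from an optimal $\pi$ the pairs with exactly one end in $E$. Those whose first end is in $q$ have one end in $q^*\cap E$ and the other in $q^*\setminus E$, which bounds their mass. The last assertion follows from (3.3). Q.E.D.

The next lemma cancels a small density common to both measures.

**Lemma 3.3.** *For $0<\delta<1$ there is $\eta_0(\delta)>0$ such that, if $g\ge\frac t21_E$ is integrable and $0\le h\le\eta_0t1_E$, then*
$$U_{(1+\delta)r}(\mu,g)\le U_r(\mu+h,g+h)+Crt\operatorname{Per}(E;\Omega).$$

*Proof.* For compact $B\subset\Omega$ put $B_1:=B^{\delta r}$ and $B_2:=B^{(1+\delta)r}=B_1^r$. Then
$$g(B)-\mu(B_2)=\big[(g+h)(B_1)-(\mu+h)(B_2)\big]+h(B_2\setminus B_1)-g(B_1\setminus B).$$
By (1.1) it suffices to bound $h(B_2\setminus B_1)-g(B_1\setminus B)$.

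Suppose $q$ contains a point $x\in B_2\setminus B_1$. On a shortest segment from $x$ to $B$, take the point at distance $\delta r/2$ from $B$. The open ball of radius $\delta r/2$ about it lies in $5q\cap B_1\setminus B$, and meets $\Omega$ in volume at least $c_\delta r^d$, where $0<c_\delta<1$. Set $\eta_0:=10^{-d}c_\delta/4$.

If $|q^*\setminus E|\le c_\delta r^d/2$, then $g(q^*\cap B_1\setminus B)\ge c_\delta tr^d/4\ge5^dh(q)$. Such cubes thus have total $h$-mass at most $g(B_1\setminus B)$. Otherwise $h(q)\le t\min(|q^*\cap E|,|q^*\setminus E|)$, and (3.3) applies. Q.E.D.

Part (ii) of the last lemma is essentially [COPW, Lemma 2]. Part (i) is a partial matching version of [COPW, Lemma 3], proved by the interpolation method of Loeper [Lo].

**Lemma 3.4.** *Let $\mu,\nu$ be densities on a cube $Q$, bounded by $M$.*

(i) *For $\Sigma\subset Q$, $\ |(\mu-\nu)(\Sigma)|\le2U_r(\mu,\nu)+Mr\operatorname{Per}(\Sigma;Q)$.*

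(ii) *If $\mu,\nu\ge m>0$ and $|(\mu-\nu)(\Sigma)|\le J\operatorname{Per}(\Sigma;Q)$ for all $\Sigma\subset Q$, then $W_\infty(\mu,\nu)\le J/m$.*

*Proof.* (i) Removing the unmatched mass, assume $W_\infty(\mu,\nu)\le r$. For $1<k<\infty$ let $\pi$ be an optimal coupling for the cost $|x-y|^k$. Its images under $(x,y)\mapsto(1-\tau)x+\tau y$, $0\le\tau\le1$, have densities at most $M$. This is because the integral of any power greater than one of the density is convex in $\tau$ [AGS, Proposition 9.3.9]. With $k'$ conjugate to $k$, Hölder's inequality gives for smooth $\psi$
$$\Big|\int\psi\,d(\mu-\nu)\Big|\le r\|\mu\|^{1/k}\Big(M\int_Q|\nabla\psi|^{k'}\Big)^{1/k'}.$$
Let $k\to\infty$ and then let $\psi$ approximate $1_\Sigma$.

(ii) For compact $A$ and $0<\tau<r:=J/m$,
$$\mu(A)-\nu(A^r)\le J\operatorname{Per}(A^\tau;Q)-m|Q\cap A^r\setminus A|.$$
By the coarea formula the right side has average zero over $\tau$. Q.E.D.

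## 4. MINIMAX MATCHING AND THE UNMATCHED FRACTION φ

Let $Q:=[0,L]^d$, let $\bar\Pi$ be the uniform measure on $Q$ of mass $\Pi(Q)$, and put $v_s(L):=\mathbf EU_s(\Pi|_Q,\bar\Pi)$. By the triangle inequality,
$$L^d\varphi(s)\le v_s(L)+L^{d/2}.\tag{4.1}$$

**Proposition 4.1.** (i) *For all $s\ge0$, $\ ce^{-Cs^p}\le\varphi(s)\le Ce^{-cs^p}$.*

(ii) *For $0<\delta<1$ there is $c_0>0$ such that, for all large $s$,*
$$v_{(1+\delta)s}(L)\le L^{d-1}\exp(-c_0s^p)\qquad\text{whenever } s\le L\le c_0s/\varphi(s).$$

Taking $L=c_0s/\varphi(s)$ and using (4.1), we obtain
$$\varphi((1+\delta)s)/\varphi(s)\to0\qquad(s\to\infty).\tag{4.2}$$

In this section we prove Proposition 4.1 and Theorem 2.2 for $d=2$; the case $d\ge3$ is in §6. Put $W(L):=W_\infty(\Pi|_Q,\bar\Pi)$. We use two inequalities from [Wu]. Suppose $Z$ is a function of $\Pi|_R$ which changes by at most $1$ when a point is added. Then
$$\operatorname{Var}Z\le|R|,\qquad \Pr\{Z-\mathbf EZ\ge y\}\le\exp\big(-\tfrac y2\log(1+y/|R|)\big).\tag{4.3}$$

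The main step says that a small unmatched fraction in the whole plane forces a perfect matching in a square.

**Lemma 4.2.** *Let $d=2$ and $0<\delta<1$. There is $c_0>0$ such that, if $s$ is large, $s\le L\le\exp(s^{7/5})$ and $L\varphi(s)\le c_0s$, then*
$$\Pr\{W(L)>(1+\delta)s\}\le\exp(-c_0s^{3/2}).$$

*Proof.* Divide the plane into square cells of side $a\in[s^{5/6},2s^{5/6}]$ so that $Q$ is a union of cells. Let $1+\zeta$ be the density obtained by averaging $\Pi$ over each cell, $\bar\zeta$ the mean of $\zeta$ over $Q$, and $\epsilon:=s^{-1/12}$. A given cell has $|\zeta|>\epsilon$ with probability at most $\exp(-cs^{3/2})$. Hence, outside an event of probability $\exp(-cs^{3/2})$,
$$|\zeta|\le\epsilon\ \text{ on }Q,\qquad L|\bar\zeta|\le s^{3/4}.\tag{4.4}$$

*Step 1: prescribed boundary values.* Fix a square $R\subset Q$ made of cells, of side $\ell\ge s$, a finite union of segments $I\subset\partial R$, and a sign $\sigma$. Define
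$$Z:=\sup_\Sigma\Big\{\sigma\zeta(\Sigma)-(1+\tfrac\delta3)s\big[\operatorname{Per}(\Sigma;R)+\operatorname{length}((\Sigma\cap\partial R)\triangle I)\big]\Big\},$$
where $\Sigma$ ranges over finite unions of closed triangles in $R$.

By repeated reflection of $(R,I)$ in its sides, tile a square $S$ of side $N\ell$, where $N$ is a constant. Using the field $\zeta$ in each tile, we get $N^2$ variables $Z_i$ distributed as $Z$. On a side shared by two tiles, the two copies of $I$ coincide. So if one set is chosen in each tile, the perimeter in $S$ of their union is at most the sum of the square brackets.

When $|\zeta|\le\epsilon$ on $S$, Lemma 3.4(i) with $M=1+\epsilon$ and $r=s+2a$ therefore gives
$$\sum_iZ_i\le2U_{s+2a}((1+\zeta)1_S,1_S)\le2U_s(\Pi|_S,1_S).$$
Always $\sum Z_i\le\Pi(S)+|S|$, so the complementary event contributes at most $1$ to the mean when $s$ is large. By Lemma 3.1,
$$N^2\,\mathbf EZ\le2N^2\ell^2\varphi(s)+8N\ell s+1.$$
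Given $b\in(0,1)$, a small $c_0$ and a large $N$ thus ensure $\mathbf EZ\le bs\ell$. By (4.3),
$$\Pr\{Z\ge2bs\ell\}\le\exp(-b^2s^2/4).\tag{4.5}$$

*Step 2: few boundary values are needed.* Suppose (4.4) holds and $W(L)>(1+\delta)s$. By Lemma 3.4(ii), some $\Sigma\subset Q$ satisfies
$$|(\zeta-\bar\zeta)(\Sigma)|>(1+\tfrac{3\delta}4)s\operatorname{Per}(\Sigma;Q).\tag{4.6}$$
Approximate $1_\Sigma$ by piecewise linear functions and apply the coarea formula. We may then assume that the boundary of $\Sigma$ in $Q$ consists of finitely many disjoint simple polygonal curves, each closed or joining two points of $\partial Q$.

Each curve cuts off a region $\Sigma_i$ whose diameter is at most $C$ times the length of the curve. Up to a constant, $1_\Sigma=\sum\pm1_{\Sigma_i}$. Since $\zeta-\bar\zeta$ has mean zero, one of the $\Sigma_i$ satisfies (4.6). Call it $\Sigma$ and put $\lambda:=\operatorname{Per}(\Sigma;Q)$.

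We have $|\Sigma|\le C\lambda\min(\lambda,L)$. So (4.4) and (4.6) imply $\lambda\ge s$ and $\sigma\zeta(\Sigma)\ge(1+2\delta/3)s\lambda$ for some sign $\sigma$. Enclose $\Sigma$ in a square $R\subset Q$ made of cells, with side $s\le\ell\le C_1\lambda$, where $C_1$ is absolute. The set $\Sigma\cap\partial Q$ is an arc, possibly empty. Round its ends to integer values of arc length and intersect the new arc with $\partial R$ to get $I$. The square bracket in the definition of $Z$ is then at most $\lambda+2$, so
$$Z\ge\delta s\lambda/3-4s\ge\delta s\ell/(4C_1).$$
At most $CL^5$ triples $(R,I,\sigma)$ arise in this way. Apply (4.5) to each, with $b=\delta/(8C_1)$. Q.E.D.

*Proof of Proposition 4.1 and Theorem 2.2 for $d=2$.* Let $\gamma_-\le\gamma_+$ be the lower and upper limits of $\mathbf EW(L)/\log^{3/4}L$. Conditioning on $\Pi(Q)$ shows that they are positive and finite by [LS], and that both equal $2^{3/4}\gamma$ by (2.1). We claim
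$$\gamma_+^{-4/3}\le\liminf_{s\to\infty}\frac{\log(1/\varphi(s))}{s^{4/3}}\le\limsup_{s\to\infty}\frac{\log(1/\varphi(s))}{s^{4/3}}\le\gamma_-^{-4/3}.\tag{4.7}$$

First define $L$ by $(1+2\delta)\gamma_+\log^{3/4}L=s$. For large $s$, Markov's inequality shows that $U_s(\Pi|_Q,\bar\Pi)$ vanishes with probability at least $\delta/2$. Its variance is at most $L^2$ by (4.3), so $v_s(L)\le(2/\delta)^{1/2}L$. By (4.1), $\varphi(s)\le C_\delta/L$.

Next define $L$ by $\gamma_-\log^{3/4}L=(1+2\delta)s$. If $L\varphi(s)\le c_0s$, then Lemma 4.2 and $W(L)\le2L$ give $\mathbf EW(L)\le(1+\delta)s+1$. This is false for large $s$, so $\varphi(s)\ge1/L$. Letting $\delta\to0$ proves (4.7), and with it Theorem 2.2 and part (i).

By (i), $L\le c_0s/\varphi(s)$ implies $L\le\exp(s^{7/5})$ for large $s$. Since
$$v_{(1+\delta)s}(L)\le\mathbf E[\Pi(Q);\,W(L)>(1+\delta)s],$$
part (ii) follows from Lemma 4.2 and the Cauchy–Schwarz inequality. Q.E.D.

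## 5. DENSITIES OF BOUNDED VARIATION

We now prove Theorem 2.1 in every dimension $d\ge2$ from Proposition 4.1. Subadditivity for nonuniform matching and Whitney decompositions have been used for power costs in [BB] and [AGT]. The difficulty here is that cutting along one fixed surface may cost as much mass as $\rho$ allows in total.

Fix $0<\delta<1$ and put $\alpha:=1+\delta$, $\eta:=\min(\eta_0(\delta),\delta/2)$. Call $g$ *flat at level $t$ on $E$* if $E$ has finite measure and perimeter and
$$t1_E\le g\le T1_E,\qquad T:=(1+\eta)t.$$
Write $I_r(g):=\int g\,\varphi(rg^{1/d})$, so that $I_r(nf)=n\Phi_n(r)$.

**Lemma 5.1.** *If $g$ is flat at level $t$ on $E$, then*
$$u_{\alpha r}(g)\le(1+\eta)I_r(g)+Crt\operatorname{Per}(E),\qquad I_{\alpha r}(g)\le(1+\eta)u_r(g)+Crt\operatorname{Per}(E).$$

*Proof.* Let $g_1$ and $g_2=g_1+h$, $h\ge0$, both be flat at level $t$ on $E$. Write $\Pi_{g_2}=\Pi_{g_1}+\Pi_h$ with independent terms. Jensen's inequality gives $\mathbf EU_r(\Pi_{g_1}+h,g_1+h)\le u_r(g_2)$. By Lemma 3.3,
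$$u_{\alpha r}(g_1)\le u_r(g_2)+Crt\operatorname{Per}(E).$$
Apply this to the pairs $(g,T1_E)$ and $(t1_E,g)$, and use Lemma 3.1 and the monotonicity of $\varphi$. Q.E.D.

For fixed $t>0$, Proposition 4.1(i) yields, for large $n$,
$$\varphi(r_n(nt)^{1/d})=O(r_n)\quad\Longrightarrow\quad r_n\ge cn^{-1/d}\log^{1/p}n.\tag{5.1}$$
Under the same hypothesis the perimeter term can be removed.

**Lemma 5.2.** *Let $g$ be a fixed function, flat at level $t$ on $E$. If $r=r_n\to0$ and $\varphi(r(nT)^{1/d})=O(r)$, then $u_{\alpha^3r}(ng)=o(nr)$.*

*Proof.* In this proof write $g,t,T$ for $ng,nt,nT$, and put $s:=rT^{1/d}$. By (5.1), $s^p\ge c\log n$.

*Step 1: decomposition.* Fix a small dyadic number $\ell_0$. Call a dyadic cube $Q$ of side $\ell_Q\le\ell_0$ *good* if
$$|3Q\setminus E|\le\min(\tfrac12,\tfrac{\omega_d}4)|Q|.$$
Let $\mathcal W$ consist of the maximal good cubes with $\ell_Q\ge2r$. A point at which $E$ has density $1/2$ lies in no sufficiently small good cube, and $|D1_E|$ is carried by such points. Hence
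$$\sum_{Q\in\mathcal W}\operatorname{Per}(E;Q)\to0\quad\text{as }\ell_0\to0,\text{ uniformly in }n.\tag{5.2}$$

If $\ell_Q\le\ell_0$ and $Q$ is not good, the relative isoperimetric inequality gives
$$|E\cap Q|^{1-1/d}\le C\operatorname{Per}(E;3Q).\tag{5.3}$$
The set $E':=E\setminus\bigcup\mathcal W$ is covered by such cubes with side in $[2r,4r)$. Splitting each into boundedly many pieces of diameter at most $r$ and using (3.1), we get
$$u_r(g1_{E'})=O(n^{1-1/d})=o(nr).\tag{5.4}$$

Applied to parents, (5.3) shows that $\mathcal W$ has $O(\ell^{1-d})$ cubes of side $\ell<\ell_0$. It has at most $2|E|\ell_0^{-d}$ cubes of side $\ell_0$. For fixed $\ell_0$, therefore, $\sum\ell_Q^{d-1}=O(\log n)$. Moreover $\sum\ell_Q$ is $O(\log n)$ if $d=2$ and $O(r^{2-d})$ if $d\ge3$. In both cases (5.1) gives
$$w:=\Big(\frac{1+\sum_{\mathcal W}\ell_Q}{n}\Big)^{1/2}=o(r).$$

*Step 2: matching inside the cubes.* Let $Q\in\mathcal W$ and $L:=\ell_QT^{1/d}$. If $\ell_0$ is small, then $s\le L\le\ell_0s/r\le c_0s/\varphi(s)$. By Proposition 4.1(ii), the numbers $v_Q:=v_{\alpha s}(L)$ have sum $O(n^{1-1/d-c}\log n)=o(nr)$.

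Let $b_Q:=(\Pi_g(Q)-g(Q))/|Q|$. These variables are independent and centered, with $\mathbf Eb_Q^2\le T/|Q|$. Add to $\Pi_g|_Q$ an independent Poisson process of intensity $(T-g)1_Q$ and average over it. Jensen's inequality gives
$$\mathbf EU_{\alpha r}\big((\Pi_g+T-g)|_Q,(T+b_Q)1_Q\big)\le v_Q.\tag{5.5}$$

Let $b_Q'$ be obtained by projecting $b_Q$ onto $[-tw/(4\ell_Q),tw/(4\ell_Q)]$ and subtracting the mean. Using $(x-y)_+\le x^2/(4y)$, we find
$$|b_Q'|\le\frac{tw}{2\ell_Q}\le\frac t2,\qquad \operatorname{Var}b'_Q\le\frac T{|Q|},\qquad |Q|\,\mathbf E|b_Q-b_Q'|\le\frac{4\ell_Q}w.$$

Both measures in (5.5) have mean density $T$. Restrict them to $E\cap Q$ by Lemma 3.2, replace $b_Q$ by $b'_Q$, and cancel $h=(T-g)1_{E\cap Q}$ by Lemma 3.3. This gives
$$\mathbf EU_{\alpha^2r}\big(\Pi_g|_Q,(g+b'_Q)1_{E\cap Q}\big)\le v_Q+Crt\operatorname{Per}(E;Q)+4\ell_Q/w.$$
Put $b:=\sum b'_Q1_{E\cap Q}$. Since $\sum\ell_Q/w\le nw$, summation and (5.4) yield
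$$\mathbf EU_{\alpha^2r}(\Pi_g,g+b)\le Crt\sum_{\mathcal W}\operatorname{Per}(E;Q)+o(nr).\tag{5.6}$$

*Step 3: matching between the cubes.* Almost every line parallel to the first axis meets $E$, up to a null set, in finitely many bounded intervals. The integral of their number over the lines is at most $\operatorname{Per}(E)$.

Let $J$ be such an interval, and let $\xi_1,\xi_2,\dots$ be the integrals of $b$ over its successive intersections with cubes of $\mathcal W$. They are independent, centered and bounded by $tw/2$. Cut $J$ at the end of a cube whenever the sum of the $\xi_i$ since the last cut exceeds $tw/2$ in absolute value. By orthogonality of martingale increments between stopping times, the expected number of cuts is at most $4(tw)^{-2}\sum\mathbf E\xi_i^2$.

On each resulting piece, the distribution functions of $g+b$ and $g$ differ by at most $tw$, and $g\ge t$. Matching from left to right thus moves mass by at most $w$ and leaves at most $tw$ unmatched. After summing over $J$ and integrating over the lines, a cube $Q$ contributes at most $\ell_Q^{d-1}\ell_Q^2T/|Q|=T\ell_Q$ to $\sum\mathbf E\xi_i^2$. Hence
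$$\mathbf EU_w(g+b,g)\le tw\operatorname{Per}(E)+\frac{4T}{tw}\sum\ell_Q=O(nw)=o(nr).$$
Combine this with (5.6), let $n\to\infty$, and then use (5.2). Q.E.D.

*Proof of Theorem 2.1.* By (3.2) and dominated convergence, $0<\varepsilon_n\to0$. By (2.5) and (5.1) with $r_n=2\varepsilon_n$, we have $\varepsilon_n\ge cn^{-1/d}\log^{1/p}n$.

Coupling the sample with a Poisson sample gives $|n\mathbf EU_r(P_n,P)-u_r(nf)|\le\sqrt n$. Moving one sample point changes $U_r(P_n,P)$ by at most $1/n$. So for any deterministic $r=r_n$, the bounded differences inequality and the Borel–Cantelli lemma give
$$U_r(P_n,P)-u_r(nf)/n=O\big((\log n/n)^{1/2}\big)=o(\varepsilon_n)\quad\text{a.s.}\tag{5.7}$$

Let $\tau:=(1+\eta)^{1/2}$. For $k\in\mathbf Z$ choose $t_k\in[\tau^k,\tau^{k+1})$ such that $\lambda_k:=\operatorname{Per}\{f>t_k\}$ is at most the average of $\operatorname{Per}\{f>t\}$ over that interval. By the coarea formula, $\sum t_k\lambda_k<\infty$. Put $E_k:=\{t_k<f\le t_{k+1}\}$ and $f_k:=f1_{E_k}$. Then $f_k$ is flat at level $t_k$ on $E_k$, and $\sum t_k\operatorname{Per}(E_k)<\infty$.

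*Upper bound.* Let $r:=\alpha\varepsilon_n$, so that $I_r(nf)\le nr$. By (2.5), each nonzero $f_k$ satisfies the hypothesis of Lemma 5.2. Use that lemma for $|k|\le k_0$ and Lemma 5.1 for $|k|>k_0$. By subadditivity,
$$u_{\alpha^3r}(nf)\le nr\Big(1+\eta+C\sum_{|k|>k_0}t_k\operatorname{Per}(E_k)+o(1)\Big).$$
This is at most $\alpha nr$ if $k_0$ and then $n$ are large. By (5.7), a.s. $\rho(P_n,P)\le\alpha^3r=\alpha^4\varepsilon_n$ for large $n$.

*Lower bound.* We first estimate the cost of cutting along $F:=\{f>t_k\}$ in Lemma 3.2. Let $0<\theta<1/2$. If $|q^*\cap F|\le\theta|q^*|$, the Hölder and Sobolev–Poincaré inequalities for $(f-t_k)_+$ give
$$f(q^*\cap F)\le t_k|q^*\cap F|+C\theta^{1/d}r\,|Df|(q^*).$$
Otherwise $f(q^*\setminus F)\le\theta^{-1}t_k\min(|q^*\cap F|,|q^*\setminus F|)$. By (3.3), the expected cost of this cut for $(\Pi_{nf},nf)$ is at most
$$Cnr\big(\theta^{-1}t_k\lambda_k+\theta^{1/d}\|Df\|\big).$$

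Now cut the part on $\{f\le t_k\}$ successively along $\{f>t_j\}$, $j=k-1,k-2,\dots$. The cut at $t_j$ costs at most $Cnrt_j\lambda_j$. Apply Lemma 5.1 to the pieces and optimize $\theta$. We obtain, for all $n$ and $r$,
$$I_{\alpha r}(nf1_{\{f\le t_k\}})\le(1+\eta)u_r(nf)+e_knr,\tag{5.8}$$
where the $e_k$ do not depend on $n$ or $r$, are bounded, and tend to $0$ as $k\to-\infty$.

Let $r:=\varepsilon_n/\alpha^3$ and suppose that $u_r(nf)\le\alpha nr$ along a subsequence. Letting $k\to\infty$ in (5.8) gives $I_{\alpha r}(nf)=O(nr)$. For fixed $k$, $r(nf)^{1/d}\to\infty$ uniformly on $\{f>t_k\}$. So (4.2) gives $I_{\alpha^2r}(nf1_{\{f>t_k\}})=o(nr)$. Since $\alpha^2r<\varepsilon_n$, a second use of (5.8) yields
$$\alpha^2nr<I_{\alpha^2r}(nf)\le\big((1+\eta)\alpha+e_k+o(1)\big)nr.$$
As $1+\eta<\alpha$, this is impossible when $-k$ is large.

Thus $u_r(nf)>\alpha nr$ for large $n$. By (5.7), a.s. $\rho(P_n,P)\ge\varepsilon_n/\alpha^3$ for large $n$. Finally let $\delta\to0$ along a sequence. Q.E.D.

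## 6. EXTENSIONS TO HIGHER DIMENSION

It remains to prove Proposition 4.1 and Theorem 2.2 for $d\ge3$. Both follow from the next lemma. Indeed, (4.1) with $L\to\infty$ and (3.2) give Theorem 2.2, and hence part (i). Part (ii) follows by taking $\theta$ small compared with $\delta$, because $1/\varphi(s)\le\exp(\omega_ds^d)$.

**Lemma 6.1.** *Let $d\ge3$ and $0<\theta<1/10$. There is $c>0$ such that for all large $s$ and all $L>0$,*
$$v_{(1+2\theta)s}(L)\le L^d\exp(-(1-5\theta)\omega_ds^d)+L^{d-1}\exp(-cs^d).$$

*Proof.* We may assume $\sqrt d\,L>s$, since otherwise the left side vanishes. Divide $Q=[0,L]^d$ dyadically into *cells* of side $a$ and diameter in $(\theta s/2,\theta s]$. *Blocks* are the dyadic subcubes of side $Ka>s$, where $K$ is a large power of $2$ depending only on $\theta$ and $d$. If $L<Ka$, then $Q$ is the only block.

Let $\mu_0$ and $\mu_1$ be the densities obtained by averaging $\Pi$ over cells and over blocks. Let $\mu_j$ be its average over cubes of side $\ell_j:=2^{j-1}Ka$, continuing until $\bar\Pi$ is reached.

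*Step 1: large scales.* We use dyadic transport, as in [AKT] and [SY]. Put $\epsilon_j:=(a/\ell_j)^{5/4}$ for $j\ge1$. Suppose $|\mu_j-1|\le\epsilon_j$ on a dyadic cube of side $\ell_{j+1}$. Then Lemma 3.4(ii) and the relative isoperimetric inequality match $\mu_j$ to $\mu_{j+1}$ in that cube within distance $C\epsilon_j\ell_j$. These distances sum to at most $CaK^{-1/4}$.

The supposition fails with probability at most
$$C\exp(-c\epsilon_j^2\ell_j^d)\le C\exp(-c(2^jK)^{1/2}a^d).$$
Leave the mass in such cubes unmatched, and bound its mean by the Cauchy–Schwarz inequality. For large $K$ we get
$$\mathbf EU_{\theta s}(\mu_1,\bar\Pi)\le L^d\exp(-\omega_ds^d).\tag{6.1}$$

*Step 2: clusters.* By (1.1),
$$U_{(1+\theta)s}(\Pi|_Q,\mu_1)\le\max_A\{\mu_0(A)-\mu_1(A^s)\},$$
where $A$ ranges over unions of closed cells. Fix $A$, and call a block *active* if it meets $S:=Q\cap A^s\setminus A$ in positive volume. Up to null sets, a cell outside $A$ that touches $A$ lies in $S$, and an inactive block lies in $A$ or misses $A^s$. Therefore $\mu_0(A)-\mu_1(A^s)$ is the sum of
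$$Y:=\mu_0(A\cap\Gamma)-\mu_1(A^s\cap\Gamma)$$
over the connected components $\Gamma$ of the union of the closed active blocks.

Let $\Gamma$ have $k$ blocks and put $H^2:=\int_\Gamma(\sqrt{\mu_0}-1)^2$. We claim that $Y>0$ implies
$$H^2\ge c_Kka^d,\qquad\text{and also}\quad H^2\ge(1-2\theta)\omega_ds^d\ \text{ if }\Gamma\cap\partial Q=\emptyset.\tag{6.2}$$

Let $\Gamma^+$ be the union of the blocks meeting $\Gamma$, and write $|S\cap\Gamma|=Va^d$. Following a shortest segment to $A$ shows that each active block, or one touching it, contains a whole cell of $S$. Hence $V\ge\max(1,3^{-d}k)$. Counting faces of cells gives $\operatorname{Per}(A;\Gamma^+)\le2dVa^{d-1}$.

On $\Gamma$, let $\psi$ be $1_A$ minus the block average of $1_{A^s}$. Then $|\psi|\le1$, $\int\psi=-Va^d$, and
$$Y=\int_\Gamma\psi\mu_0\le-Va^d+2\|\psi\|_2H+H^2.$$
Thus $Y>0$ forces $H^2\ge\min\{Va^d/2,(Va^d)^2/(16\|\psi\|_2^2)\}$. Since $\|\psi\|_2^2\le k(Ka)^d$, the first part of (6.2) follows.

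The relative isoperimetric inequality in each block also gives
$$\|\psi\|_2^2\le\|\psi\|_1\le CV^{d/(d-1)}a^d\le CV^{3/2}a^d.$$
So $H^2\ge cV^{1/2}a^d$, with $c$ independent of $K$. This proves the second part of (6.2) when $V$ exceeds some $V_0=V_0(\theta,d)$.

Now let $V\le V_0$ and $\Gamma\cap\partial Q=\emptyset$. Then $k\le3^dV_0$, so up to similarity $\Gamma^+$ is one of finitely many connected unions of overlapping cubes. The relative isoperimetric inequality in $\Gamma^+$ gives
$$\min(|\Gamma^+\cap A|,|\Gamma^+\setminus A|)+Va^d\le C(V_0)a^d\le\theta^2(Ka)^d$$
for large $K$. There are two cases.

- If $\Gamma^+\cap A$ is the smaller set, the inactive blocks of $\Gamma^+$ miss $A^s$. Put $F:=\Gamma\cap A$ and $G:=\Gamma\cap A^s$. Then $Y=\mu_0(F)-\mu_1(G)$.
- Otherwise those blocks lie in $A$. Put $F:=\Gamma\setminus A^s$ and $G:=\Gamma\setminus A$. Then $Y=\mu_1(F)-\mu_0(G)$.

In both cases $F\ne\emptyset$, the set $G$ contains almost all of the open $s$-neighborhood of $F$, and $|G|\le\theta^2(Ka)^d$. The Brunn–Minkowski inequality gives $\sqrt{|G|}-\sqrt{|F|}\ge(\omega_ds^d)^{1/2}$.

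For $D\subset\Gamma$, the triangle inequality in $L^2(D)$ gives $|\sqrt{\mu_0(D)}-\sqrt{|D|}|\le H$. Applied to blocks, this shows $|\sqrt{\mu_1}-1|\le H(Ka)^{-d/2}$ on $\Gamma$. Hence $|\sqrt{\mu_1(D)}-\sqrt{|D|}|\le\theta H$ for $D=F,G$. So $Y>0$ forces $(1+\theta)H\ge(\omega_ds^d)^{1/2}$, and (6.2) is proved.

*Step 3: summation.* Fix a connected union $\Gamma$ of $k$ blocks. Then $H^2$ is a sum of at most $kK^d$ independent terms $(\sqrt N-\sqrt{\mathbf EN})^2$ with $N$ Poisson. By Chernoff's bound, each exceeds $y$ with probability at most $2e^{-y}$. Hence $\mathbf E\exp((1-\theta/2)H^2)\le C^k$, with $C$ independent of $s$.

Whatever $A$ is, $Y\le\mu_0(\Gamma)\le2|\Gamma|+2H^2$, and
$$\mathbf E\big[2|\Gamma|+2H^2;\,H^2\ge y\big]\le C^ks^de^{-(1-\theta)y}.$$
Take for $y$ the best lower bound in (6.2). Then $(1-\theta)y\ge\theta c_Kka^d$, and $(1-4\theta)\omega_ds^d$ may be added on the right if $\Gamma$ misses $\partial Q$.

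There are at most $C^kL^d$ connected unions of $k$ blocks, and at most $C^kL^{d-1}$ of them meet $\partial Q$. Summing over all of them gives, for large $s$,
$$\mathbf EU_{(1+\theta)s}(\Pi|_Q,\mu_1)\le L^d\exp(-(1-4\theta)\omega_ds^d)+L^{d-1}\exp(-cs^d).$$
Together with (6.1), this proves the lemma. Q.E.D.
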